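# The Optimal Error in Adaptive Estimation of Bernoulli–Gaussian Signals, to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately adaptive sensing can estimate the nonzero amplitudes of an $N$-dimensional Bernoulli–Gaussian signal in Gaussian noise, given a total sensing budget and known model parameters. Wei and Hero bounded the mean $q$th-power error of two-stage sensing from above using a Chernoff coefficient, and asked for a converse stronger than the oracle bound. We give a two-sided answer: an explicit formula in which a Kullback–Leibler divergence replaces the Chernoff coefficient. No policy, with any number of stages and arbitrary linear measurements, beats the formula by more than a factor $1+\sqrt e<2.65$. If the expected number $Np$ of nonzero components is at least one, component-wise sensing with sufficiently many stages attains the formula within a factor $1+O_q((Np)^{-1/3})$. Both statements hold at every signal-to-noise ratio. As $Np\to\infty$ and $p\to0$, the optimal gain over uniform sensing lies between $e^{D}$ and $e^{D+1/2}$, where $D$ is the divergence for one non-adaptive observation. In this limit the new guarantee always exceeds the Chernoff guarantee, by a factor exponential in the squared mean amplitude. Three stages attain the optimal exponential rate, and two do not.

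**Index Terms:** Adaptive sensing, sparse signals, resource allocation, fundamental limits, sequential analysis.

## I. Introduction

A sensor that measures a sparse signal in stages can withdraw effort from components that appear to be zero and spend it on the others. Bashan, Raich and Hero [3] and Wei and Hero [2] developed policies of this kind for estimating the nonzero amplitudes, and observed large gains over uniform sensing in simulations.

The closest earlier result is the main theorem of Wei and Hero [1]. It bounds the gain of two-stage sensing from below in terms of a Chernoff coefficient, and its tightness is asserted in the limits of zero and infinite signal-to-noise ratio (SNR). The only converse in [1] comes from an oracle that knows the support. Better converses, and better guarantees for more than two stages, are left there as open problems. Later work on multi-class and moving targets [5], [6] also uses oracle converses.

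More is known for support recovery. Distilled sensing [7] repeatedly discards unpromising components. Malloy and Nowak [8] showed that the sample complexity of coordinate-wise sequential recovery is governed by the Kullback–Leibler (KL) divergence from the null to the alternative. Castro [9] proved lower bounds for adaptive component-wise sensing, and Arias-Castro, Candès and Davenport [10] proved minimax lower bounds for adaptive linear measurements. These results do not determine the Bayes error considered in [1].

This paper determines that error up to a constant factor, in the model of [1]. Our results are as follows.

- Theorem 1 compares the optimal error with an elementary formula $\Psi$. The converse loses at most a factor $1+\sqrt e$ and covers all adaptive linear measurements. The achievability bound requires $Np\ge1$, allows any finite number of stages, and loses a factor $1+O_q((Np)^{-1/3})$. Neither factor deteriorates with the SNR, although the gain can be arbitrarily large.
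- Theorem 2 shows that $\Psi$ is asymptotically exact when $Np\to\infty$ and the mean amplitude is large, uniformly in the sparsity level.
- Corollary 1 treats a vanishing fraction of nonzero components. It locates the optimal gain within a factor $\sqrt e$ and strictly improves the corresponding guarantee in [1] at every SNR.
- Theorem 3 shows that, in the same regime, the exponential part of this improvement is impossible with two stages and possible with three.

Several of our tools are borrowed. Decoupling the components by relaxing the budget appears in [4]. Averaging over components and changing measure follows the approach of [9]. Elimination by sequential tests appears in [7], [8]. The stopping identities are Wald's [11], and boundaries defined by Gaussian mixture likelihood ratios go back to Robbins and Siegmund [12]. The main new ingredient is Lemma 3. It gives a stopping rule whose estimation error is known exactly and whose expected effort on a zero component is controlled by a fixed-sample KL divergence, with no remainder term.

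## II. Problem Formulation

The indicators $I_1,\dots,I_N$ are i.i.d. Bernoulli with parameter $p\in(0,1)$. The pairs $(I_i,x_i)$ are independent, with $x_i=0$ if $I_i=0$ and $x_i\sim\mathcal N(\mu,\sigma^2)$ if $I_i=1$. In [1], an allocation $\lambda$ yields an observation of $x_i$ with noise variance $\nu^2/\lambda$, and the allocations sum to $N$. As there, we set
$$r=\sigma^2/\nu^2>0,\qquad s=\mu^2/\sigma^2\ge0,$$
and assume that all parameters are known. We rescale so that $\sigma=1$ and $\mu=\sqrt s$, and measure effort in units of precision. The total budget is then $Nr$.

We allow more general measurements than [1]. In stage $j=1,\dots,T$, a *policy* chooses a matrix $A_j$ with $N$ columns and finitely many rows, as a measurable function of past observations and a random seed. It observes
$$\mathbf y(j)=A_j\mathbf x+\mathbf z(j),\qquad\text{subject to}\qquad \sum_{j=1}^T\|A_j\|_F^2\le Nr. \tag{1}$$
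The vectors $\mathbf z(j)$ are independent and standard Gaussian, and the constraint holds for every realization. Diagonal matrices give the *component-wise* policies of [1], with squared diagonal entries as efforts.

Fix $q>0$. Put $k=q/2$ and $\gamma=1/(k+1)$, and let $m_q$ be the $q$th absolute moment of $\mathcal N(0,1)$. The normalized error of a policy with estimator $\hat{\mathbf x}$ is
$$V=\frac1{m_qNp}\,\mathbb E\sum_{i=1}^N I_i|\hat x_i-x_i|^q .$$
Let $V_T^*$ be its infimum over $T$-stage policies and estimators, and let $V^*=\inf_TV_T^*$. Uniform non-adaptive sensing has error $(1+r)^{-k}$. The optimal gains are therefore
$$G_T^*=(1+r)^{-k}/V_T^*,\qquad G^*=(1+r)^{-k}/V^* .$$

An observation of one component with effort $t$ has law $f_0=\mathcal N(0,1/t)$ if the component is zero and $f_1=\mathcal N(\mu,1+1/t)$ otherwise. Define
$$D(t)=D_{\rm KL}(f_0\|f_1)=\frac12\log(1+t)+\frac{(s-1)t}{2(1+t)},\qquad \bar D(t)=D(t)+\frac{t}{2(1+t)} . \tag{2}$$
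We have $D(0)=0$ and $D'(t)=(t+s)/(2(1+t)^2)$, so $D$ is strictly increasing. Since $D'(t)/t$ is decreasing, so is $D(t)/t^2$.

## III. Effort Allocation Policies

### A. Reduction to one component

Let $Y_t=Xt+W_t$, where $W$ is a standard Brownian motion independent of $X$. Under $\mathbb P_0$ let $X=0$, and under $\mathbb P_1$ let $X\sim\mathcal N(\mu,1)$. An increment of $Y$ over an interval of length $t$ is equivalent to an observation with effort $t$. Let $\mathcal U$ be auxiliary randomness independent of $(X,W)$, and let $(\mathcal F_t)$ be the right-continuous filtration generated by $\mathcal U$ and $Y$.

We use three standard facts about a bounded stopping time $\tau$. First, $d\mathbb P_1/d\mathbb P_0$ on $\mathcal F_\tau$ equals $L_\tau=L(\tau,Y_\tau)$, where
$$L(t,y)=\frac1{\sqrt{1+t}}\exp\left(\frac{(\mu+y)^2}{2(1+t)}-\frac s2\right). \tag{3}$$
Second, under $\mathbb P_1$,
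$$X\mid\mathcal F_\tau\sim\mathcal N\left(\frac{\mu+Y_\tau}{1+\tau},\frac1{1+\tau}\right). \tag{4}$$
Third, Wald's identities give $\mathbb E_0Y_\tau=0$ and $\mathbb E_0Y_\tau^2=\mathbb E_0\tau$.

A *$T$-stage scalar rule* is a sequence $0=t_0\le t_1\le\dots\le t_T=\tau$ in which $t_j$ is a function of $\mathcal U,Y_{t_1},\dots,Y_{t_{j-1}}$. Each $t_j$ is a stopping time.

**Lemma 1.** For every $T$-stage policy with error $V$ there is a $T$-stage scalar rule with $\tau\le Nr$ such that
$$V\ge\mathbb E_1(1+\tau)^{-k},\qquad p\,\mathbb E_1\tau+(1-p)\,\mathbb E_0\tau\le r. \tag{5}$$
If $\mathbb E_0\tau>r$, then $V\ge(1+r)^{-k}$.

*Proof.* Choose $i$ uniformly at random and put $X=x_i$. Let $\mathbf x'$ be $\mathbf x$ with its $i$th entry set to zero. Let $\mathcal U$ consist of $i$, $\mathbf x'$, the seed, and a supply of independent standard Gaussian variables.

We simulate the policy. In stage $j$, let $\mathbf a$ be column $i$ of $A_j$, put $t_j=t_{j-1}+\|\mathbf a\|^2$, and return
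$$\mathbf y(j)=A_j\mathbf x'+\frac{\mathbf a}{\|\mathbf a\|^2}(Y_{t_j}-Y_{t_{j-1}})+\Big(\mathrm{Id}-\frac{\mathbf a\mathbf a^{\mathsf T}}{\|\mathbf a\|^2}\Big)\mathbf z',$$
where $\mathbf z'$ is a fresh Gaussian vector from the supply. If $\mathbf a=0$, return $A_j\mathbf x'+\mathbf z'$.

Given $i$, $\mathbf x$ and the past observations, $\mathbf y(j)$ has law $\mathcal N(A_j\mathbf x,\mathrm{Id})$. Thus the simulation reproduces (1), and its transcript is independent of $i$. Averaging the budget over $i$ gives the second inequality in (5).

Next, $V=\mathbb E_1|\hat x_i-X|^q/m_q$, and $\hat x_i$ is $\mathcal F_\tau$-measurable. The $q$th absolute moment of a Gaussian variable about a point is smallest at its mean, so (4) gives the first inequality. Finally, $\mathbb E_0\tau>r$ forces $\mathbb E_1\tau\le r$, and the last claim follows from Jensen's inequality. ∎

### B. Elimination policy

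Given $0<b<M$, define
$$g(t)=(1+t)^{-k}-(1+M)^{-k},\qquad \ell=e^{-D(b)}g(b),$$
$$\tau(b,M)=\inf\{t\in[0,M]:L_t\,g(t)<\ell\}. \tag{6}$$
Here $g(t)$ is the error that could still be removed from a nonzero component by raising its effort from $t$ to $M$. The rule abandons a component when this amount, weighted by the likelihood ratio, becomes small.

The *elimination policy* with parameters $(b,M,T)$ applies this rule on a grid. In each of $T$ stages it gives effort $M/T$ to every surviving component. It then discards those with $L_tg(t)<\ell$, where $t$ is the accumulated effort. It halts if the remaining budget cannot pay for the next stage. Each amplitude is estimated by the mean in (4).

### C. Oracle and two-stage benchmarks

By (5), $\mathbb E_1\tau\le r/p$. Jensen's inequality then extends the oracle bound of [1] to all policies:
$$V^*\ge(1+r/p)^{-k}. \tag{7}$$
In the other direction, [1, Thm. 1] states that for fixed $p$,
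$$\liminf_{N\to\infty}G_2^*\ge\left[1+\frac r{1+r}\max_{\lambda\in[0,1]}\Big((C_p^\gamma)^{-\frac1{1-\gamma}}-1\Big)(1-\lambda)\right]^k, \tag{8}$$
where $C_p^\gamma=\int f_1^\gamma(pf_1+(1-p)f_0)^{1-\gamma}$ is evaluated at effort $r\lambda$. We use (8) only for comparison.

## IV. Performance Guarantees

For $b\in[0,r]$ let $M(b)=b+(r-b)/p$, so that $pM(b)+(1-p)b=r$. Define
$$\psi(b)=\frac{e^{-D(b)}}{(1+b)^k}+\frac{1-e^{-D(b)}}{(1+M(b))^k},\qquad \Psi=\min_{0\le b\le r}\psi(b). \tag{9}$$
One can read $\psi(b)$ as the error of an ideal screening step. This step spends $b$ on every component, raises no false alarms, and misses a nonzero component with probability $e^{-D(b)}$. The detected components are then measured up to effort $M(b)$. Note that $\Psi\le\psi(r)=(1+r)^{-k}$.

### A. Estimation error: finite $N$ and arbitrary fraction $p$ of nonzero components

**Theorem 1.** Let $q>0$, $r>0$, $s\ge0$ and $p\in(0,1)$.

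(a) For every $N$,
$$V^*\ge\frac{\Psi}{1+e^{r/(2(1+r))}}>\frac{\Psi}{1+\sqrt e}.$$

(b) If $Np\ge1$, then
$$V^*\le\big(1+C_q(Np)^{-1/3}\big)\Psi,$$
where $C_q$ depends only on $q$. This bound is met by uniform sensing or by an elimination policy with sufficiently many stages.

The two parts rest on the following two lemmas, whose exponents differ by less than $1/2$.

**Lemma 2.** Let $\tau$ be a bounded stopping time with $\mathbb E_0\tau\le b$. Let $h$ be positive, decreasing and log-convex on $[0,\infty)$. Then
$$\mathbb E_1h(\tau)\ge e^{-\bar D(b)}h(b).$$

*Proof.* By (3), $\log L(t,y)$ is jointly convex, and hence so is $L(t,y)h(t)$. Put $\bar t=\mathbb E_0\tau$. Since $\mathbb E_0Y_\tau=0$, Jensen's inequality gives
$$\mathbb E_1h(\tau)=\mathbb E_0[L_\tau h(\tau)]\ge L(\bar t,0)h(\bar t)=e^{-\bar D(\bar t)}h(\bar t).$$
The right side decreases in $\bar t$. ∎

**Lemma 3.** The stopping time $\tau=\tau(b,M)$ in (6) satisfies
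$$\tau<M,\qquad \mathbb E_1g(\tau)=e^{-D(b)}g(b),\qquad \mathbb E_0\tau\le b.$$

*Proof.* The continuous process $L_tg(t)$ starts above $\ell>0$ and vanishes at $M$. Hence $\tau<M$ and $L_\tau g(\tau)=\ell$. It follows that $\mathbb E_1g(\tau)=\mathbb E_0[L_\tau g(\tau)]=\ell$.

By (3), the relation $L_\tau g(\tau)=\ell$ can be written as $(\mu+Y_\tau)^2=B(\tau)$, where
$$B(t)=(1+t)\big[s+2\log\ell+\log(1+t)-2\log g(t)\big].$$
This function is convex on $[0,M)$. Indeed, with $u=1+t$,
$$B(t)=(s+2\log\ell)u+(2k+1)u\log u+2\sum_{j\ge1}\frac{u^{1+jk}}{j(1+M)^{jk}}.$$
Put $\bar t=\mathbb E_0\tau$. Wald's identities and Jensen's inequality give
$$s+\bar t=\mathbb E_0B(\tau)\ge B(\bar t).$$
Divide by $1+\bar t$ and use $s-\frac{s+\bar t}{1+\bar t}=\frac{(s-1)\bar t}{1+\bar t}$. By (2), the result is
$$e^{-D(\bar t)}g(\bar t)\ge\ell=e^{-D(b)}g(b).$$
Since $e^{-D}g$ is strictly decreasing, $\bar t\le b$. ∎

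*Proof of Theorem 1(a).* Take any policy and the scalar rule from Lemma 1, and put $b=\mathbb E_0\tau$. If $b>r$, then $V\ge(1+r)^{-k}\ge\Psi$.

Otherwise (5) gives $\mathbb E_1\tau\le M(b)$, so $V\ge(1+M(b))^{-k}$ by Jensen's inequality. Lemma 2 gives $V\ge e^{-\bar D(b)}(1+b)^{-k}$. Therefore
$$\Psi\le\psi(b)\le\big(e^{b/(2(1+b))}+1\big)V\le\big(e^{r/(2(1+r))}+1\big)V .\qquad∎$$

*Proof of Theorem 1(b).* By Lemma 3, error $\psi(b)$ is attainable if the budget only has to hold on average. We must enforce it for every realization, at a small *relative* cost. Write $n=Np\ge1$, and let $C$ denote constants depending only on $q$.

Let $b$ minimize $\psi$, and put $M=M(b)$. Since $\psi(0)=1>\psi(r)$, we have $b>0$. If $b=r$, uniform sensing attains $\Psi$. We may therefore assume $0<b<r\le M\le r/p$. Since $\Psi\ge(1+M)^{-k}$ and $1/p\le N$,
$$(1+r)^{-k}\le N^k\Psi. \tag{10}$$
Set
$$\eta=\begin{cases}\frac14n^{-1/3},&D(b)\le2,\\[2pt] \frac14N^{-2/5},&D(b)>2,\end{cases}\qquad\qquad b'=\begin{cases}b,&b\le r/2,\\ (1-\eta)b,&b>r/2.\end{cases}$$
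In all cases $\eta\le\frac14n^{-1/3}$. Since $D(t)/t^2$ is decreasing,
$$D(b')\ge(1-\eta)^2D(b)\ge\tfrac12D(b). \tag{11}$$
We use the elimination policy with parameters $(b',M,T)$, and write $V^{(T)}$ for its error.

*Step 1: passage to continuous time.* Represent the components by independent copies of the process $Y$, and let $\tau_i$ be the time $\tau(b',M)$ for component $i$. Put
$$H=\max\Big\{t\le M:\sum_i(\tau_i\wedge t)\le Nr\Big\},$$
and note that $H\ge r$.

Let $\tau_i^T\ge\tau_i$ be the first grid point at which the discarding condition holds for component $i$. That condition defines a relatively open set of times, so $\tau_i^T\to\tau_i$ as $T\to\infty$. If $t<\tau_1\wedge H$, then $\sum_i(\tau_i\wedge t)<Nr$, and hence $\sum_i(\tau_i^T\wedge t)<Nr$ for large $T$. The effort given to component 1 therefore has limit inferior at least $\tau_1\wedge H$.

From now on we condition on $I_1=1$. By symmetry and (4), $V^{(T)}$ is the expectation of $(1+\text{effort on component }1)^{-k}$. Also,
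$$(1+\tau_1\wedge H)^{-k}\le g(\tau_1)+(1+H)^{-k}.$$
The reverse Fatou lemma and Lemma 3 give
$$\limsup_{T\to\infty}V^{(T)}\le e^{-D(b')}g(b')+\mathbb E(1+H)^{-k}. \tag{12}$$

*Step 2: typical use of the budget.* Let
$$K=\sum_iI_i,\qquad \Sigma=\sum_{i\ge2}(1-I_i)\tau_i,\qquad \mathcal E=\{\Sigma\le\mathbb E\Sigma+\eta Nr\}.$$
Lemma 3 gives $\mathbb E\Sigma\le N(1-p)b'$. If $H<M$, the budget is exhausted, so $Nr\le KH+\Sigma$. Thus on $\mathcal E\cap\{H<M\}$,
$$KH\ge N\big[(1-\eta)r-(1-p)b'\big]\ge(1-2\eta)nM.$$
To see the last step, note that the bracket equals $(1-\eta)pM$ if $b>r/2$. If $b\le r/2$, it equals $pM-\eta r$, and $r\le2pM$. Hence on $\mathcal E$,
$$\frac{1+M}{1+H}\le\frac{\max\{1,K/n\}}{1-2\eta}.$$
The variable $K-1$ is binomial with parameters $N-1$ and $p$. As $n\ge1$, each fixed $L^j$ norm of $K-n$ is $O_j(\sqrt n)$. Minkowski's inequality with $j\ge\max\{k,1\}$ now yields
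$$\mathbb E\big[(1+H)^{-k};\mathcal E\big]\le(1+Cn^{-1/3})(1+M)^{-k}. \tag{13}$$

*Step 3: atypical use of the budget.* We claim that
$$\mathbb E\big[(1+H)^{-k};\mathcal E^c\big]\le(1+r)^{-k}\,\mathbb P(\mathcal E^c)\le Cn^{-1/3}\Psi. \tag{14}$$
The first inequality holds because $H\ge r$.

Suppose $D(b)\le2$. Then $(1+r)^{-k}\le e^2\Psi$. Also $\operatorname{var}\Sigma\le NMb'\le Nr^2/p$, so Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le1/(\eta^2n)=16n^{-1/3}$.

Suppose $D(b)>2$. Then $D(b')\ge1$ by (11), and Lemma 4 in Appendix A gives $\mathbb E_0\tau_i^{2j}=O_j(r^{2j})$ for each integer $j\ge1$. The Marcinkiewicz–Zygmund inequality bounds the $2j$th moment of a sum of at most $N$ centered i.i.d. variables by $O_j(N^j)$ times that of one term. Markov's inequality therefore gives
$$\mathbb P(\mathcal E^c)=O_j\big((\eta^2N)^{-j}\big)=O_j(N^{-j/5}).$$
Taking $j\ge5(k+1)$ and using (10) proves (14).

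*Step 4: the cost of replacing $b$ by $b'$.* Combining (12)–(14),
$$\limsup_{T\to\infty}V^{(T)}\le\frac{e^{-D(b')}}{(1+b')^k}+\frac{1-e^{-D(b')}}{(1+M)^k}+Cn^{-1/3}\Psi .$$
The second term is at most the second term of $\psi(b)$. It remains to bound the first term when $b'=(1-\eta)b$, that is, when $b>r/2$.

If $D(b)\le\max\{2,\,2(k+1)\log N\}$, then $\eta D(b)\le Cn^{-1/3}$. By (11), the first term exceeds the first term of $\psi(b)$ by a factor of at most
$$(1-\eta)^{-k}e^{2\eta D(b)}\le1+Cn^{-1/3}.$$
Otherwise $D(b')\ge(k+1)\log N$ by (11). Since $1+b'\ge\frac38(1+r)$, inequality (10) shows that the first term is at most $C\Psi/N$.

In both cases $\limsup_TV^{(T)}\le(1+Cn^{-1/3})\Psi$. After enlarging $C$, the bound holds for a finite $T$. ∎

*Remark.* We do not claim that $\Psi$ improves on (8) at every point with $p>0$. By part (a), no valid guarantee can improve on $\Psi$ by more than a factor $1+\sqrt e$. Section IV-B shows that (8) can fall short by an unbounded factor.

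The formula is tight in the two limits considered in [1]. For fixed $p$ and $s$, the ratio of $\Psi$ to the oracle bound (7) tends to one as $r\to0$. It also does so as $r\to\infty$, as one sees by taking $b=\lambda r$ with $\lambda$ small. The next theorem gives a third limit, which includes cases where the optimal error is far above the oracle bound. Its proof is in Appendix B.

**Theorem 2.** Fix $q$. Along any sequence of parameters $(N,p,r,s)$ such that
$$Np\to\infty\qquad\text{and}\qquad\frac{sr}{(1+r)^2}\to\infty,$$
we have $V^*/\Psi\to1$.

### B. Estimation gain: vanishing fraction $p$ of nonzero components

For very sparse signals, the minimization in (9) disappears, and so does the dependence on $q$.

**Corollary 1.** For all $N$ and $p$,
$$G^*\le e^{\bar D(r)}=\sqrt{1+r}\,\exp\left(\frac{sr}{2(1+r)}\right). \tag{15}$$
If $q,r,s$ are fixed while $Np\to\infty$ and $p\to0$, then
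$$e^{D(r)}\le\liminf G^*\le\limsup G^*\le e^{D(r)}\,e^{r/(2(1+r))}. \tag{16}$$

*Proof.* In Lemma 1, if $\mathbb E_0\tau>r$ then the gain is at most one. Otherwise Lemma 2 with $b=r$ gives (15). For fixed $b<r$, $\psi(b)\to e^{-D(b)}(1+b)^{-k}$ as $p\to0$. Apply Theorem 1(b) and let $b\uparrow r$. ∎

The corresponding guarantee in [1, Cor. 1] is (8) with $p=0$. Since $k/(1-\gamma)=1/\gamma$, it is strictly less than $\max_\lambda(C_0^\gamma)^{-1/\gamma}$. Jensen's inequality gives $C_0^\gamma=\mathbb E_0L_{r\lambda}^\gamma\ge e^{-\gamma D(r)}$. The lower bound in (16) is therefore strictly larger for every $q$, $r$ and $s$.

As $r\to0$, the new guarantee is $1+sr/2+O(r^2)$, against $1+O(r^2)$ in [1, Thm. 3]. As $r\to\infty$, (16) shows that the order $\sqrt r$ obtained there cannot be exceeded by any policy. The optimal coefficient of $e^{s/2}\sqrt r$ lies between $e^{-1/2}\approx0.61$ and $1$. For $q=2$, the coefficient guaranteed in [1] is $3^{-3/2}\approx0.19$.

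Because Theorem 1 is uniform, it also applies when the signal strength grows with the dimension.

**Corollary 2.** Fix $q$, $r$, $\rho>0$ and $\alpha\in(0,1]$. If $p=N^{-\alpha}$ and $s=\rho\log N$, then
$$\lim_{N\to\infty}\frac{\log G^*}{\log N}=\min\left\{\frac{q\alpha}2,\ \frac{\rho r}{2(1+r)}\right\}.$$

*Proof.* The upper bound follows from (7) and (15). For the lower bound, use Theorem 1(b) with $\Psi\le e^{-D(b)}+(p/(r-b))^k$ for fixed $b<r$, and then let $b\uparrow r$. ∎

We next ask whether more than two stages are needed. Define
$$\theta(t)=\frac{(1-\gamma)t}{2(1+(1-\gamma)t)},$$
so that $\theta(r)<r/(2(1+r))$.

**Theorem 3.** For all $N$ and $p$,
$$G_2^*\le\sqrt{1+r}\;e^{s\theta(r)}. \tag{17}$$
Fix $q$ and $r$. Let $\Gamma_T(s)$ be either the limit inferior or the limit superior of $G_T^*$ as $Np\to\infty$ and $p\to0$. Then
$$\lim_{s\to\infty}\frac{\log\Gamma_T(s)}s=\begin{cases}\theta(r),&T=2,\\[4pt] \dfrac r{2(1+r)},&T\ge3.\end{cases}$$

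The proof is in Appendix C. In this regime, every two-stage policy falls short of (16) by a factor exponential in $s$, and hence so does (8). The first-order sufficiency of three stages parallels Lorden's result for hypothesis testing [13]; see also [14].

## V. Numerical Evaluation

We evaluate the bounds for $q=2$ and $s=16$, a setting used in [1]. The table concerns the limit $Np\to\infty$, $p\to0$. Its entries are rounded values of the formulas, and no simulation is involved.

| $r$ | Chernoff guarantee (8) | Two-stage converse (17) | New guarantee $e^{D(r)}$ | General converse (15) |
|---|---|---|---|---|
| 0.1 | 1.01 | 1.54 | 2.07 | 2.17 |
| 1 | 2.11 | 20.4 | 60.1 | 77.2 |
| 10 | 225 | 2610 | 3030 | 4780 |

The oracle gain is infinite in this limit. For $p=10^{-3}$, $r=1$ and $N\to\infty$, Theorem 1 places the optimal gain between about 26 and 60. The oracle bound on the gain is $500.5$. The guarantee (8) is at most about $2.11$, because $C_p^\gamma\ge C_0^\gamma$ by concavity in $p$.

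## VI. Conclusion and Future Work

For Bernoulli–Gaussian signals with known parameters and $Np\ge1$, formula (9) gives the optimal error of adaptive sensing up to a factor depending only on $q$. As $Np\to\infty$, the remaining gap is at most $1+\sqrt e$, and it closes under the condition of Theorem 2. The converse covers all linear measurements while the policy is component-wise, so the same factors limit the benefit of mixing components.

We do not claim that the constants $1+\sqrt e$ and $\sqrt e$, or the exponent $1/3$, are optimal. We have not bounded the number of stages needed in Theorem 1(b). Extensions to non-Gaussian amplitudes would require a substitute for the convexity used in Lemma 3.

## Appendix A: Moment Bound

**Lemma 4.** If $D(b)\ge1$, then $\tau=\tau(b,M)$ satisfies $\mathbb E_0\tau^j\le c_jb^j$ for every integer $j\ge1$, where $c_j$ depends only on $j$.

*Proof.* Work under $\mathbb P_0$, so that $Y=W$. Fix $\kappa\ge1$, and write $u=1+\tau$ and $v=1+b$. Suppose that $\tau\ge2b$ and $|W_\tau|\le\kappa\sqrt\tau$.

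Since $L_\tau g(\tau)=\ell$ and $g(\tau)\le g(b)$, we have $L_\tau\ge e^{-D(b)}\ge e^{-\bar D(b)}$. By (3), this gives
$$\log\frac uv+\frac{s(\tau-b)}{uv}\le\frac{2\mu W_\tau+W_\tau^2}u\le\frac{2\kappa\mu\sqrt\tau}u+\kappa^2 .$$
Now use $\tau-b\ge\tau/2$, $v\le u$, and $2\kappa\mu\sqrt\tau\le s\tau/(4v)+4\kappa^2v$. We obtain
$$\log\frac uv+\frac{s\tau}{4uv}\le5\kappa^2 .$$
Both terms on the left are nonnegative. If $b\ge1$, the first gives $\tau\le2e^{5\kappa^2}b$. If $b<1$, then $2\le2D(b)\le\log2+sb$, so $1/s\le b$, and
$$\tau\le20\kappa^2uv/s\le80\kappa^2e^{5\kappa^2}b.$$

Put $\kappa'=80\kappa^2e^{5\kappa^2}$. We have shown that $\tau>\kappa'b$ implies $|W_\tau|>\kappa\sqrt\tau$. The Burkholder–Davis–Gundy inequality [15, Ch. IV] gives $\mathbb E_0|W_\tau|^{2j}\le\beta_j\mathbb E_0\tau^j$, with $\beta_j$ depending only on $j$. Hence
$$\mathbb E_0\tau^j\le(\kappa'b)^j+\kappa^{-2j}\beta_j\,\mathbb E_0\tau^j .$$
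Choose $\kappa$ with $\kappa^{2j}\ge2\beta_j$. Since $\tau$ is bounded, rearranging gives $\mathbb E_0\tau^j\le2(\kappa'b)^j$. ∎

## Appendix B: Proof of Theorem 2

Theorem 1(b) gives $\limsup V^*/\Psi\le1$. For the converse, take any sequence of policies and the scalar rules from Lemma 1. We may assume $\mathbb E_0\tau\le r$, since otherwise $V\ge\Psi$.

The hypothesis implies $s\min\{r,1\}\to\infty$ and $s/(1+r)\to\infty$. Put $b_0=\sqrt{\min\{r,1\}/s}$. Then $b_0=o(\min\{r,1\})$ and $D(b_0)\to\infty$. Let
$$b=\max\{\mathbb E_0\tau,b_0\},\qquad M=M(b).$$
Eventually $b\le r$, and $D(b)\to\infty$. Moreover,
$$\mathbb E_1\tau\le(1+o(1))M. \tag{18}$$
If $b=\mathbb E_0\tau$, this follows from (5). If $b=b_0$, it follows from $\mathbb E_1\tau\le r/p$ and $M\ge(r-b_0)/p$.

Fix $\delta>0$, put $w=\delta(1+M)$, and define
$$h(t)=(1+t)^{-k}-(1+t+w)^{-k}=\int_0^wk(1+t+v)^{-k-1}\,dv .$$
This function is decreasing, and it is log-convex as a mixture of log-convex functions. The integral also shows that $|h'(t)|/h(t)\le(k+1)/(1+t)$. We claim that
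$$\mathbb E_1h(\tau)\ge(1-o(1))\,e^{-D(b)}h(b). \tag{19}$$

Assume (19) for the moment. Using (18), Jensen's inequality and $h(b)\ge(1+b)^{-k}-w^{-k}$, we get
$$V\ge\mathbb E_1h(\tau)+\mathbb E_1(1+\tau+w)^{-k}\ge(1-o(1))\left[\frac{e^{-D(b)}}{(1+b)^k}+\frac{(1+\delta)^{-k}-\delta^{-k}e^{-D(b)}}{(1+M)^k}\right].$$
Since $D(b)\to\infty$, this yields $\liminf V/\Psi\ge(1+\delta)^{-k}$. Letting $\delta\downarrow0$ proves the theorem.

To prove (19), it suffices to treat subsequences on which $b\to0$ and subsequences on which $b$ is bounded away from zero. In the first case $\bar D(b)-D(b)\to0$, and Lemma 2 gives (19).

In the second case, eventually $b=\mathbb E_0\tau$. Put $a=\mu/(1+b)$. Then $a^2b\to\infty$, because $s/(1+b)\ge s/(1+r)\to\infty$. Under $\mathbb P_0$, completing the square in (3) gives
$$\log L_\tau=-\bar D(b)+aW_\tau-\frac{a^2}2(\tau-b)-\frac12\log\frac{1+\tau}{1+b}+R,\qquad R=\frac{(W_\tau-a(\tau-b))^2}{2(1+\tau)}.$$
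The convex function $\log h(t)-\frac12\log(1+t)$ lies above its tangent at $b$. Write $-c$ for the slope of that tangent. Then $0<c\le(k+\frac32)/(1+b)$, so $c/a^2\to0$. The variable
$$Z=aW_\tau-(a^2/2+c)(\tau-b)$$
has mean zero under $\mathbb P_0$, and
$$Q:=\frac{\mathbb E_1h(\tau)}{e^{-\bar D(b)}h(b)}\ge\mathbb E_0e^{Z+R}\ge e^{\mathbb E_0R}. \tag{20}$$

We must show that $Q\ge(1-o(1))e^{b/(2(1+b))}$, so we may assume $Q\le2$. Since $R\ge0$,
$$\mathbb E_0|Z|=2\,\mathbb E_0Z_+\le2\,\mathbb E_0e^Z\le4 .$$
Let $\xi=W_\tau/\sqrt b$, so that $\mathbb E_0\xi^2=1$. Then
$$\frac{a(\tau-b)}{\sqrt b}=\frac2{1+2c/a^2}\left(\xi-\frac Z{a\sqrt b}\right)=2\xi+o_{\mathbb P}(1).$$
Dividing by $a\sqrt b$ shows that $\tau/b\to1$ in probability. By Brownian scaling and path continuity, $\xi-W_b/\sqrt b\to0$ in probability. Consequently
$$\frac{2(1+b)}b\,R=\frac{1+b}{1+\tau}\big(\xi+o_{\mathbb P}(1)\big)^2$$
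converges in distribution to the square of a standard Gaussian variable. Fatou's lemma gives $\mathbb E_0R\ge(1-o(1))\,b/(2(1+b))$. Together with (20), this proves (19). ∎

## Appendix C: Proof of Theorem 3

A Gaussian integral, also computed in [1], gives
$$C(t):=\mathbb E_0L_t^\gamma=\sqrt{\frac{(1+t)^{1-\gamma}}{1+(1-\gamma)t}}\;e^{-\gamma s\theta(t)}.$$
Since $(1+t)^{1-\gamma}\le1+(1-\gamma)t\le1+t$,
$$(1+t)^{-\gamma/2}e^{-\gamma s\theta(t)}\le C(t)\le e^{-\gamma s\theta(t)}. \tag{21}$$

*Converse.* Apply Lemma 1 to a two-stage policy. We may assume $\mathbb E_0\tau\le r$, since otherwise the gain is at most one. The total effort $\tau$ is $\mathcal F_{t_1}$-measurable, so $V\ge\mathbb E_0[L_{t_1}(1+\tau)^{-k}]$. As $k\gamma=1-\gamma$, Hölder's inequality gives
$$\mathbb E_0L_{t_1}^\gamma\le V^\gamma(1+r)^{1-\gamma}.$$
The effort $t_1$ depends only on $\mathcal U$, so the left side equals $\mathbb E\,C(t_1)$. The lower bound in (21) is convex and decreasing, and $\mathbb Et_1\le r$. Jensen's inequality now gives (17). For $T\ge3$, the required converse is (15).

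*From scalar rules to policies.* Take a bounded $T$-stage scalar rule with $\mathbb E_0\tau<r$. Run it independently on all components, and halt before any stage that would exceed the budget. As $N\to\infty$ and $p\to0$, Chebyshev's inequality shows that the probability of halting, given $I_1=1$, tends to zero. Hence
$$\limsup V_T^*\le\mathbb E_1(1+\tau)^{-k}.$$
By truncation and dominated convergence, the same holds if the last stage is unbounded.

*Two stages.* Fix $t_1\in(0,r)$ and put $\epsilon=(r-t_1)/3$. We use the power-law allocation of [1], [3]: after a total effort $t$, spend a final effort $\epsilon L_t^\gamma/C(t)$. Its mean under $\mathbb P_0$ is $\epsilon$. The resulting error is at most
$$\mathbb E_0\Big[L_t\big(\epsilon L_t^\gamma/C(t)\big)^{-k}\Big]=\epsilon^{-k}C(t)^{1/\gamma}\le\epsilon^{-k}e^{-s\theta(t)}. \tag{22}$$
Take $t=t_1$, let $s\to\infty$, and then let $t_1\uparrow r$. This gives the exponent $\theta(r)$.

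*Three stages.* Put $t_2=r/(1-\gamma)$, so that $\theta(t_2)=r/(2(1+r))$. Choose $\kappa$, independent of $s$, such that $t_2\,\mathbb P_0(|Y_{t_1}|>\kappa)\le\epsilon$. Spend $t_1$, and stop if $|Y_{t_1}|\le\kappa$. Otherwise raise the total effort to $t_2$, and then use the final allocation above with $t=t_2$. This rule has $\mathbb E_0\tau\le t_1+2\epsilon<r$.

By (3) and (22), its error is at most
$$\max_{|y|\le\kappa}L(t_1,y)+\epsilon^{-k}e^{-s\theta(t_2)}=\exp\left(-\frac{st_1}{2(1+t_1)}+O(\sqrt s)\right).$$
Let $s\to\infty$ and then $t_1\uparrow r$. Since $G_T^*$ is nondecreasing in $T$, the result follows for all $T\ge3$. ∎
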